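# Progeny: A Blind Policy That Keeps Pace with an Omniscient One in Focused Data Capture

Claude

*Autonomous unpublished manuscript*

**Abstract**

A streaming API lets a collector follow $k$ users at a time, and new users can only be met through those being followed. Existing guarantees for this process cover the choice among users already found, but not the search itself. We determine the cost of that search, up to logarithmic factors, in Gaussian latent-space networks. A single policy, which sees only noisy rewards and who mentioned whom, discovers sources as good as those of any omniscient policy, with a polylogarithmic slowdown. This holds in every dimension and for every measurable reward function. When rewards increase with a hidden quality, we also obtain the exact exponents of the discovery time and of the regret. For instance, a correlation $\rho>0$ between the qualities of a user and of those she mentions turns the classical $\sqrt T$ regret of infinitely many-armed bandits into $T^{(1-\rho)/2}$.

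## 1 Introduction

Much of the data used to study social media comes from streaming services that deliver the activity of a small number of accounts. A collector has to decide whom to follow without a directory and without the social graph. Gisselbrecht et al. (2015) modelled this as a bandit problem with $k$ simultaneous plays, in which the pool of arms is fed by the users mentioned in the captured streams. Their *WhichStreams* method runs a confidence-bound policy on this growing pool.

In their Twitter setting, 5000 streams face 240 million accounts, so the best sources are one user in 48,000. Their experiments suggest that the capture feeds itself, with good sources leading to further good sources. Their regret bound, however, assumes that all users are known. It describes what happens once a good user is in the pool, and leaves open how long it takes to bring her there. How fast can a capture process move toward the best users, and how much slower is it than an operator who knows everything about them?

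One would expect the loss to be large. Rare users are reached through a sequence of intermediate users. These may differ only minutely in their rewards, and the most useful ones need not be good sources themselves. We show that, in Gaussian latent-space networks, the loss is only polylogarithmic. The idea is to recognize a user from the rewards of the people found several mentions away from her.

Our contributions are as follows:

- We give a policy that, with no knowledge of the network, reproduces the discoveries of any omniscient policy with the same number of streams and a polylogarithmic slowdown. The reward function need not be smooth, monotone or identifiable (Theorem 1).
- When rewards increase with a hidden quality, we show that finding $k$ users in the top fraction $1/Q$ takes $Q^\kappa$ periods up to logarithmic factors, with an explicit $\kappa\le1$ (Theorem 2). If no latent trait is uncorrelated across mentions, these users can also be identified in that time, however fast the reward gaps vanish near the top (Theorem 3).
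- We derive matching upper and lower bounds on the regret. The optimal exponent is strictly below the known lower bound for bandits whose new arms are drawn independently (Theorem 4).

Section 2 defines the model. Section 3 presents the policy and proves the main theorem. Section 4 computes the optimal rates. Section 5 discusses related work.

## 2 Data Capture with Discovery

**Network** Every user has a hidden position in $\mathbb R^d$. A *network* consists of a symmetric $d\times d$ matrix $A$ with spectral norm $\|A\|<1$, a Borel function $\mu:\mathbb R^d\to[0,1]$, and the position $x_0$ of a seed user. Let $\Sigma=I-A^2$ and $\gamma=\mathcal N(0,I)$.

Following a user at $x$ for one period is called a *follow*. It returns a reward in $[0,1]$ with mean $\mu(x)$, and the identifier of a new user, her *child*, located at

$$Ax+\Sigma^{1/2}\xi,\qquad \xi\sim\gamma .\tag{1}$$

We call $\xi$ the child's *innovation*. Given the past, all rewards and innovations of a period are independent.

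Up to a linear change of coordinates, (1) is the large-population form of the latent-space model with Gaussian positions and symmetric Gaussian interaction rates (Hoff, Raftery, and Handcock 2002; Rastelli, Friel, and Raftery 2016). The law $\gamma$ is stationary. The eigenvalues of $A$ measure homophily along the latent traits, and may be zero or negative. The case $A=0$ is the infinitely many-armed bandit with an arbitrary reservoir.

**Policies** Initially only the seed is known. In each period, a policy follows at most $k$ distinct known users. We compare two kinds of policies:

1. A *blind* policy observes only the rewards and who mentioned whom.
2. An *insider* knows the network and also sees the exact position of every user it discovers.

**Notations** The letters $C$ and $c$ denote positive constants that depend only on the network and may change from line to line. We write $\operatorname{polylog}z$ for $C(\ln z)^C$. We fix $\theta\in(0,1)$ with $\|A\|\le\theta$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Recall that $ce^{-a^2/2}/a\le\bar\Phi(a)\le e^{-a^2/2}$ for $a\ge1$.

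## 3 Progeny testing approach

We first recall the spectral properties of (1). We then describe the policy and compare it with an arbitrary insider.

### 3.1 Background: Hermite Expansions

Let $PF(x)=\mathbb E\,F(Ax+\Sigma^{1/2}\xi)$. The following facts are classical (Janson 1997). The operator $P$ is self-adjoint on $L^2(\gamma)$. In coordinates where $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, the normalized Hermite polynomials $H_\alpha$ form an orthonormal eigenbasis, with eigenvalues $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. Since $|\lambda^\alpha|\le\theta^{|\alpha|}$, the eigenspace of an eigenvalue $\lambda\ne0$ is a finite-dimensional space of polynomials. We write $\Pi_\lambda$ for the projection onto it, and $F_{\le D}$ for the projection of $F$ onto the polynomials of degree at most $D$.

The law (1) has a density in $L^2(\gamma)$. Hence, for $F\in L^2(\gamma)$, $t\ge1$ and *every* $x$,

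$$P^tF(x)=\sum_\alpha(\lambda^\alpha)^t\langle F,H_\alpha\rangle H_\alpha(x).\tag{2}$$

Mehler's formula states that $\sum_\alpha z^{|\alpha|}H_\alpha(x)^2=(1-z^2)^{-d/2}e^{z|x|^2/(1+z)}$ for $0\le z<1$. If $R\ge2$, $|x|\le R$ and $z=R^{-2}$, this is at most $C$. By Cauchy–Schwarz, whenever also $\theta^tR\le1$,

$$|P^t(F-F_{\le D})(x)|\le C(\theta^tR)^{D+1}\|F\|_2,\qquad |F_{\le D}(x)|\le CR^D\|F\|_2 .\tag{3}$$

### 3.2 Collecting Data with Progeny Tests

For intuition, take $d=1$, $A=\rho\in(0,1)$ and $\mu$ increasing. A user of rarity $1/N$ sits at $x\approx\sqrt{2\ln N}$, where $\mu$ may be almost flat. After about $\ln x/\ln(1/\rho)$ generations, her descendants are back among ordinary users, where $\mu$ does vary. Moving her by $\delta$ moves them by about $\delta/x$, so roughly $(x/\delta)^2$ samples locate her to within $\delta$. For a general reward function we need a richer family of measurements.

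**Tests** A *test* is a function built from $1$ and $\mu$ by finitely many applications of $F\mapsto PF$ and $(F,G)\mapsto FG$. Its *size* is the number of symbols $1,\mu,P,\times$ in its expression. There are at most $4^{\ell+1}$ tests of size at most $\ell$.

A blind policy can *run* a test on any known user:

- For $1$, it returns 1.
- For $\mu$, it follows her once and returns the reward.
- For $PF$, it follows her once and runs $F$ on the child.
- For $FG$, it runs both tests separately and multiplies the results.

The output lies in $[0,1]$, its mean is the value of the test at her position, and the number of follows is at most the size.

The *profile* of a user is the countable vector of the values of all tests at her position. It includes her mean reward. Given an integer $\ell$, her *fingerprint* is the finite vector

$$\Psi(x)=\big(PF(x)\big)_{F\text{ of size}\le\ell}.$$

Put $\Lambda=1+\|\Sigma^{-1/2}A\|$. Bounding the total variation distance between two laws (1) gives $\|\Psi(x)-\Psi(x')\|_\infty\le\Lambda|x-x'|$.

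**The Progeny policy** Let $\varepsilon=2^{-\ell}$. The policy sorts users into classes. To *file* a user, it estimates each coordinate of her fingerprint by the average of $8^\ell$ runs. If the estimate is within $3\varepsilon$ of the centre of some class, in sup norm, she joins the first such class. Otherwise she founds a new class, whose centre is her estimate. Users met while running tests are discarded. Each estimation occupies one stream, so $k$ of them proceed in parallel.

Algorithm 1: The *Progeny* policy

```
Input: k, ℓ
File the seed;
for round ← 1, 2, ... do
    for each class do
        Follow its k oldest members (all of them if fewer)
        during 2^ℓ periods;
    end
    File all the children just obtained, in order of creation;
end
```

The search never favours high rewards. It uses them only to tell users apart.

### 3.3 Theoretical Analysis

Let $\mathcal O$ be the $\sigma$-algebra on $\mathbb R^d$ generated by the tests, and let $\mathcal W=L^2(\mathcal O,\gamma)$. The linear span of the tests is an algebra of bounded functions containing the constants. By the monotone class theorem it is dense in $\mathcal W$. It is stable under $P$, so $\mathcal W$ is too. As $P$ is self-adjoint, $\Pi_\lambda\mathcal W\subseteq\mathcal W$.

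We call *observable polynomials* the elements of

$$\mathcal A=\operatorname{span}\bigcup_{\lambda\ne0}\Pi_\lambda\mathcal W .$$

Each $\Pi_\lambda\mathcal W$ here is finite-dimensional. By density, it is therefore spanned by functions $\Pi_\lambda F$ with $F$ a test.

The first step is to show that observable polynomials can be measured cheaply, even far from the origin.

**Proposition 1.** *For every $g\in\mathcal A$ there are a finite set $\mathcal T_g$ of tests and a constant $C_g$ with the following property. For all $R\ge2$ and all integers $\tau\ge C_g\ln R$, there are reals $(b_F)_{F\in\mathcal T_g}$ such that*

$$\sum_F|b_F|\le e^{C_g\tau},\qquad \sup_{|x|\le R}\Big|g(x)-\sum_Fb_FP^\tau F(x)\Big|\le e^{-\tau}.$$

*Proof.* First let $g=\Pi_\lambda F$, with $F$ a test and $\lambda\neq0$. Choose $D$ with $\theta^{D+1}\le|\lambda|e^{-2}$. The $\lambda$-eigenspace then consists of polynomials of degree at most $D$.

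Let $q$ be a univariate polynomial equal to 1 at $\lambda$ and to 0 at the other eigenvalues $\lambda^\alpha$ with $|\alpha|\le D$. Then $G=q(P)F$ is a fixed linear combination of tests, and $G_{\le D}=g$. By (3), on the ball of radius $R$,

$$|\lambda^{-\tau}P^\tau G-g|=|\lambda|^{-\tau}\,|P^\tau(G-G_{\le D})|\le C\|G\|_2R^{D+1}e^{-2\tau}.$$

A general $g$ is a finite linear combination of such terms. Adding them and taking $C_g$ large gives both bounds. □

From now on we take

$$N\ge16,\qquad \ell\ge C\ln\ln N,\qquad R=\ell\ln N.\tag{4}$$

By choosing this $C$ large, we make $\ell/\ln R$ as large as needed.

Positions cannot in general be recovered, since $\mu$ may have symmetries or ignore some traits. The next result shows that this does not matter: users with close fingerprints can replace each other, even for the purpose of producing very rare children.

**Proposition 2.** *Assume (4). Let $|x|,|x'|\le R$ and $\|\Psi(x)-\Psi(x')\|_\infty\le8\varepsilon$. One child of $x$ can be coupled with $2^\ell$ independent children of $x'$ so that, with probability at least $1-2N^{-3}$, she has exactly the same profile as one of them.*

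*Proof.* There are three steps.

1) *Equivalent positions.* Let

$$\mathcal V=\{(y,y'):g(y)=g(y')\text{ for all }g\in\mathcal A\}.$$

For $E\in\mathcal O$, formula (2) gives $P1_E(y)=\sum_{\lambda\ne0}\lambda\,\Pi_\lambda1_E(y)$, and each term belongs to $\mathcal A$. Hence $P1_E(y)=P1_E(y')$ for all $(y,y')\in\mathcal V$.

By Hilbert's basis theorem, finitely many $g_1,\dots,g_r\in\mathcal A$ suffice to define $\mathcal V$. So $\mathcal V$ is the zero set of the polynomial $\Theta(y,y')=\sum_i(g_i(y)-g_i(y'))^2$. It contains the diagonal, and is therefore nonempty.

2) *Nearly equivalent positions.* We use the Hörmander–Łojasiewicz inequality (Hörmander 1958). For a real polynomial $\Theta$ with nonempty real zero set $\mathcal V$, there are positive constants $C,p,p'$ such that, for all $z$,

$$\operatorname{dist}(z,\mathcal V)^p\le C(1+|z|)^{p'}|\Theta(z)|.$$

Apply Proposition 1 to each $g_i$ with $\tau=\lfloor c\ell\rfloor$ and $c$ small. The functions $P^\tau F$ involved are coordinates of $\Psi$, so

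$$|g_i(x)-g_i(x')|\le2e^{-\tau}+8\varepsilon e^{C\tau}\le3e^{-\tau}.$$

Since $\tau/\ln R$ is large, some $(y,y')\in\mathcal V$ lies within $1/R$ of $(x,x')$.

Let $h=\Sigma^{-1/2}A(x-y)$, so that $|h|\le\Lambda/R\le1/(10\sqrt{\ln N})$. At a child of $x$ with innovation $\xi$, the likelihood ratio between the child laws of $x$ and of $y$ is $\exp(\langle h,\xi\rangle+|h|^2/2)$. It exceeds $\sqrt2$ with probability at most $N^{-4}$. Thus $P1_E(x)\le\sqrt2\,P1_E(y)+N^{-4}$, and likewise $P1_E(y')\le\sqrt2\,P1_E(x')+N^{-4}$. With step 1, we obtain

$$P1_E(x)\le2P1_E(x')+N^{-3}\qquad\text{for all }E\in\mathcal O.\tag{5}$$

3) *Coupling.* Let $\nu$ and $\nu'$ be the laws of the profile of a child of $x$ and of $x'$. By (5), the measure $\nu_0=\min(\nu,2\nu')$ has mass at least $1-N^{-3}$.

Mark each child of $x'$ with probability $\frac12\,d\nu_0/d\nu'$, evaluated at her profile. Each child is marked with probability at least $1/3$, so the probability that none is marked is at most $(2/3)^{2^\ell}\le N^{-3}$. Otherwise, the profile of the first marked child follows $\nu_0$ normalized, which is within $N^{-3}$ of $\nu$ in total variation. Couple this profile maximally with a draw from $\nu$, and then draw the child of $x$ conditionally on her profile. □

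We can now state the main result.

**Theorem 1.** *For every network there is a constant $C$ with the following property. Let $k,n\ge1$, $N\ge\max(kn,16)$ and $\ell\ge C\ln\ln N$. Any insider with $k$ streams can be coupled with Algorithm 1 so that, with probability at least $1-1/N$:*

*(i) The first $n$ rounds last at most $2^{C\ell}n$ periods. The users filed in these rounds lie in the ball of radius $R$, and their fingerprints are estimated within $\varepsilon$.*

*(ii) There is an injection from the users known to the insider after $n$ periods into these filed users, which preserves profiles and hence mean rewards.*

*Proof.* We bound the number of classes and then build the injection.

1) *Few classes.* Let $M=\lceil(1+2\Lambda R/\varepsilon)^d\rceil\le2^{C\ell}$ and $U=1+NM2^\ell$. Let $\mathcal E$ be the event that the insider's users and the first $U$ filed users lie in the ball of radius $R$, and that the estimates of those filed users are accurate within $\varepsilon$.

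A position has norm at most $|x_0|+\max|\xi|/(1-\theta)$, where the maximum runs over the user and her ancestors. The ancestors of a filed user are filed. The Gaussian tail bound and Hoeffding's inequality therefore give

$$\Pr(\mathcal E^c)\le(U+N)\Big(e^{-cR^2}+2\cdot4^{\ell+1}e^{-2^{\ell+1}}\Big)\le N^{-2}.$$

When estimates are accurate, the founders of two classes have fingerprints more than $\varepsilon$ apart, and hence positions more than $\varepsilon/\Lambda$ apart. The ball holds at most $M$ such points. By induction, on $\mathcal E$ each of the first $n$ rounds starts with at most $M$ classes and files at most $kM2^\ell$ users, so at most $U$ users are filed in total. Each estimation takes $2^{C\ell}$ periods, and $k$ run at once. This proves (i).

2) *Twins.* We couple period $t$ of the insider with round $t$ of the algorithm. We maintain that each user known to the insider has her own *twin*, a filed user with the same profile. The seed is her own twin.

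In period $t$, the insider selects at most $k$ distinct users. In any class, the number of their twins is at most $k$ and at most the size of the class. It is thus at most the number of members of that class that the algorithm follows in this round. We can therefore assign to each selected user a distinct *stand-in*, who is followed in round $t$ and belongs to the class of her twin.

With accurate estimates, two members of a class have fingerprints within $8\varepsilon$. A user and her twin have equal fingerprints. So Proposition 2 applies to each selected user and her stand-in. We use these couplings independently, given the past of both processes, and draw everything else independently. Both processes keep their correct laws.

When a coupling succeeds, a child of the stand-in has the same profile as the insider's new user. This child is filed in round $t$ and becomes her twin. The new twins are distinct from each other and from all earlier ones.

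If a coupling fails or $\mathcal E$ is violated, we continue the two processes independently. This has probability at most $2knN^{-3}+N^{-2}\le1/N$. □

The parameter $\ell$ can be removed, and discovery can be converted into reward. Let $V_n$ be the supremum, over insiders, of the expected sum of the $k$ largest mean rewards among the users known after $n$ periods (all of them if fewer than $k$ are known).

**Corollary 1.** *(a) There is one blind policy, depending only on $k$, which on every network and for all $n$ and $N\ge\max(kn,16)$ achieves (ii) with probability at least $1-1/N$ within*

$$\boxed{\,n\operatorname{polylog}N\ \text{ periods.}\,}$$

*(b) Given $n$ and a horizon $T\ge\max(n,16)$, a blind policy earns an expected total reward of at least $TV_n-k\sqrt{nT}\operatorname{polylog}(kT)$.*

*Proof.* For (a), run one copy of Algorithm 1 for each $\ell\ge1$. Give copy $\ell$ the periods that are odd multiples of $2^{\ell-1}$. This slows it by a factor of at most $2^\ell$. Apply Theorem 1 to the copy $\ell=\lceil C\ln\ln N\rceil$.

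For (b), take $N=kT$ and $\ell=\lceil c_0\ln\ln N\rceil$, with $c_0$ any sufficiently large constant. Run $n$ rounds, which yield $K'\le1+kn2^{C\ell}$ filed users. On this pool, run the semi-bandit policy of Audibert, Bubeck, and Lugosi (2014), whose regret against the best $k$ of $K'$ arms is at most $2\sqrt{2kK'T}$. The rounds cost at most $kn2^{C\ell}$, and the failure event costs at most $kT/N$. □

**Some structure is necessary** No such result holds for general hidden Markov mentions. Take a type $o$ and types $(j,i)$ with $j\ge1$ and $0\le i\le j$. A child of $o$ has type $(j,0)$ with probability proportional to $j^{-2}$. A child of $(j,i)$ has type $o$ with probability $1/2$. Otherwise $i$ moves up with probability $1/3$ and down with probability $2/3$, staying put if the move is impossible. Type $(j,j)$ has mean reward $1-1/j$, and all other types have mean 0.

An insider reaches $(j,j)$ in $O(j^2)$ expected follows. If the rewards of the types $(j',j')$ with $j'\ge j$ are set to zero, blind observations become independent of the heights $i$ in those blocks. So $n$ blind follows meet one of these types with probability at most $n2^{-j}$.

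## 4 Optimal Capture Rates

Theorem 1 reduces the speed of blind discovery to that of an insider. We now compute this speed when rewards increase with a hidden *quality*:

$$f(x)=\langle v,x\rangle,\quad|v|=1,\qquad\mu=\varphi\circ f,$$

where $\varphi$ is nondecreasing and nonconstant.

### 4.1 Discovery Time

Define

$$\sigma_t=|\Sigma^{1/2}A^tv|,\qquad S=\sum_{t\ge0}\sigma_t,\qquad\boxed{\kappa=S^{-2}.}\tag{6}$$

The sequence $\sigma_t$ is nonincreasing, and $\sigma_t\le\theta^t$. If $r_t=\langle v,A^tv\rangle$ is the stationary correlation of quality across $t$ mentions, then $\sigma_t^2=r_{2t}-r_{2t+2}$. Hence $\sum_t\sigma_t^2=1$ and $\kappa\le1$, with equality only if $Av=0$. When $Av=\rho v$ with $\rho\ge0$,

$$\kappa=\frac{1-\rho}{1+\rho}.$$

Let $a_Q$ satisfy $\bar\Phi(a_Q)=1/Q$. The users with $f\ge a_Q$ form the top fraction $1/Q$ under $\gamma$.

**Theorem 2.** *Let $Q\ge C$ and $k\ge1$.*

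*(a) In $n\le Q^\kappa/\ln Q$ periods, any insider discovers in expectation at most $Ck/\sqrt{\ln Q}$ users with $f\ge a_Q$.*

*(b) For $N\ge kQ$, some insider discovers $k$ users with $f\ge a_Q+1/a_Q$ within $Q^\kappa(\ln N)^2$ periods, with probability at least $1-1/N$.*

*Proof.* Choose unit vectors $e_t$ with $\Sigma^{1/2}A^tv=\sigma_te_t$. Consider a user $j$ generations below the seed. Let $\xi_t$ be the innovation of her $t$-th ancestor, $\xi_0$ being her own, and put $Z_t=\langle e_t,\xi_t\rangle$. Her quality satisfies

$$f=\langle A^jv,x_0\rangle+\sum_{t<j}\sigma_tZ_t,\qquad|\langle A^jv,x_0\rangle|\le\frac{|x_0|\,\sigma_j}{\sqrt{1-\theta^2}}.\tag{7}$$

(a) Let $s=a_Q/S$. For large $Q$, the seed has $f<a_Q$, and the first term of (7) is at most $s\sigma_j$. Suppose that $j\ge1$ and that $Z_0+\dots+Z_{i-1}<is$ for all $1\le i\le j$. Since $\sigma_t$ is nonincreasing, summation by parts gives $\sum_{t<j}\sigma_t(Z_t-s)<0$, and so $f<sS=a_Q$. It remains to count the users who violate one of these inequalities.

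A user is followed at most $n$ times. We may therefore draw all innovations in advance on an infinite $n$-ary tree, each follow revealing the next child. When a follow is decided, the subtree rooted at the child it will reveal is independent of the past.

A user who violates inequality $i$ lies $i-1$ generations below one of the at most $kn$ revealed children. The expected number of such users is thus at most

$$kn\cdot n^{i-1}\,\bar\Phi(s\sqrt i)\le k\big(ne^{-s^2/2}\big)^i.$$

Finally, $e^{-s^2/2}=(e^{-a_Q^2/2})^\kappa\le CQ^{-\kappa}\sqrt{\ln Q}$. Summing over $i\ge1$ proves (a).

(b) Let $s=(a_Q+2/a_Q)/S$, so that $\bar\Phi(s)\ge cQ^{-\kappa}/\sqrt{\ln Q}$. Let $L=\lceil C\ln\ln N\rceil$. The insider first obtains $k$ users by doubling its pool for $\lceil\log_2k\rceil$ periods. With probability at least $1-N^{-2}$, their norms are at most $C\sqrt{\ln N}$.

Then, for $t=L-1,\dots,0$, it follows its $k$ current users for $\lceil16\ln N/\bar\Phi(s)\rceil$ periods and replaces them by $k$ children with $\langle e_t,\xi\rangle\ge s$. By Chernoff's bound, each stage fails with probability at most $N^{-2}$. The final users satisfy

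$$f\ge s\sum_{t<L}\sigma_t-C\theta^L\sqrt{\ln N}\ge a_Q+1/a_Q.$$

The duration is at most $CQ^\kappa(\ln N)^{3/2}\ln\ln N\le Q^\kappa(\ln N)^2$, and the failure probability is at most $(L+1)N^{-2}\le1/N$. □

At $t$ generations from the end, this insider selects children for their contribution to quality $t$ mentions later. When homophily differs across traits, this is not the same as selecting the best current sources.

### 4.2 Identifying the Best Users

By Theorems 1 and 2, a blind policy has $k$ top users in its pool after $Q^\kappa\operatorname{polylog}N$ periods. Picking them out from their own rewards could take far longer, because $\varphi$ may be extremely flat near the top. We instead learn to read quality from fingerprints on ordinary users, and show that the learned rule remains valid for rare ones.

**Calibration** Take integers $\tau$ and $\ell$ with

$$C\ln R\le\tau\le\ell/C.\tag{8}$$

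For instance, $\tau=\lceil c_0\ln\ln N\rceil$ and $\ell=\lceil c_0\tau\rceil$ satisfy (4) and (8) for any sufficiently large tuning constant $c_0$. We use this choice below. The choice $\tau=\lceil(\ln\ln N)^2\rceil$, $\ell=\tau^2$ needs no tuning, is valid for all large $N$, and replaces $\operatorname{polylog}N$ by $N^{o(1)}$.

Hats denote estimated fingerprint coordinates. The calibration proceeds as follows:

1. Run $m=\lceil e^{5\tau}\rceil$ independent chains of $\ell$ mentions from the seed. Estimate the fingerprints of their endpoints $X_1,\dots,X_m$.
2. Let $p_i$ be the fraction of indices $j$ with $\widehat{P\mu}(X_j)\le\widehat{P\mu}(X_i)$. Set $I=\{i:1/4\le p_i\le3/4\}$.
3. Among vectors $b$ indexed by the tests of size at most $\ell-\tau$, minimize $\|b\|_1$ subject to
$$\Big|\sum_Fb_F\,\widehat{P^{\tau+1}F}(X_i)-\Phi^{-1}(p_i)\Big|\le3e^{-\tau}\qquad(i\in I).\tag{9}$$
Take $b=0$ if (9) is infeasible.
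4. Define the *score* of a filed user at $x$ as $\sum_Fb_F\,\widehat{P^\tau F}(x)$.

**Proposition 3.** *Suppose that $A$ is invertible. With probability at least $1-1/N$, the calibration has the following property. Every user with $|x|\le R$ whose fingerprint is estimated within $\varepsilon$ has a score within $e^{-\tau/2}$ of $f(x)/|Av|$.*

*Proof.* Each exceptional event below has probability at most $N^{-2}$. As in Theorem 1, we may assume that all $X_i$ lie in the ball of radius $R$ and have accurate estimates.

1) *Ranks reveal a linear function.* Let $u(x)=\langle Av,x\rangle/|Av|$, which is standard normal under $\gamma$. We have $P\mu=\psi\circ u$, where $\psi(z)=\mathbb E\,\varphi(|Av|z+\sigma_0Z)$ and $Z$ is standard normal. The function $\psi$ is smooth and $\psi'>0$.

By (3) with $D=0$, the law of $X_i$ is within $C\theta^\ell\le e^{-2\tau}$ of $\gamma$ in total variation. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $u(X_i)$ is within $2e^{-2\tau}$ of $\Phi$, except with probability $2\exp(-2e^\tau)$.

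Since $\psi'\ge c$ on $[-2,2]$, we get $|p_i-\Phi(u(X_i))|\le2e^{-2\tau}+C\varepsilon$ whenever $|u(X_i)|\le1$. By monotonicity, $p_i>3/4$ if $u(X_i)>1$, and $p_i<1/4$ if $u(X_i)<-1$. Hence $I$ contains every $i$ with $|u(X_i)|\le1/2$, and

$$|\Phi^{-1}(p_i)-u(X_i)|\le e^{-\tau}\qquad(i\in I).$$

2) *The solution is nearly a polynomial.* The function $u=\psi^{-1}(P\mu)$ is linear and $\mathcal O$-measurable. As $A$ is invertible, $u\in\mathcal A$. Proposition 1, applied with $\tau+1$, shows that (9) has a solution with $\|b\|_1\le e^{C_1\tau}$, for a constant $C_1$. Here the estimation errors contribute at most $e^{C_1\tau}\varepsilon\le e^{-\tau}$, by (8).

Let $b$ be the minimizer and $G=\sum_Fb_FF$, so that $\|G\|_2\le e^{C_1\tau}$. Fix a constant $D\ge1$ with $\theta^{D+1}e^{C_1}\le e^{-2}$, and put $g=P^\tau G_{\le D}$. By (3) and (8), both $|P^\tau G-g|$ and $|P^{\tau+1}G-Pg|$ are at most $e^{-\tau}$ on the ball. Therefore

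$$|Pg(X_i)-u(X_i)|\le6e^{-\tau}\qquad(i\in I).$$

3) *Extrapolation.* In the open slab $\{|u|<1/2\}$, fix finitely many points at which the values determine any polynomial of degree at most $D$. By continuity, there are small balls around them, inside the slab, with the following property. For any choice of one point per ball, the $L^2(\gamma)$ norm of such a polynomial is at most $C$ times its largest absolute value at the chosen points.

Every ball contains some $X_i$, except with probability $Ce^{-cm}$. Thus $\|Pg-u\|_2\le Ce^{-\tau}$. The operator $P$ is invertible on polynomials of degree at most $D$, and $Pf=|Av|\,u$. So $\|g-f/|Av|\|_2\le Ce^{-\tau}$.

By (3), this difference is at most $CR^De^{-\tau}$ on the ball of radius $R$. The score is within $2e^{-\tau}$ of $g$ there, and (8) concludes the proof. □

**Theorem 3.** *Suppose that $A$ is invertible. Let $Q\ge C$, $N\ge k\max(n,Q)$ and $n\ge Q^\kappa(\ln N)^2$. Calibrate, run $n$ rounds of Algorithm 1, and return the $k$ filed users with the highest scores. With probability at least $1-3/N$, this takes $n\operatorname{polylog}N$ periods and all $k$ users have $f\ge a_Q$.*

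The policy is given neither $A$, $v$, $\varphi$, $\kappa$ nor $Q$.

*Proof.* For $t\ge1$, the test $P^t\mu$ is a strictly increasing function of $\langle A^tv,x\rangle$. By the Cayley–Hamilton theorem, $v$ lies in the span of $Av,\dots,A^dv$. So the profile determines the quality.

By Theorems 1 and 2(b), at least $k$ filed users have $f\ge a_Q+1/a_Q$. By Proposition 3, the returned users have $f\ge a_Q+1/a_Q-2e^{-\tau/2}$. This is at least $a_Q$, by (8) and because $a_Q\le\sqrt{2\ln N}$. The calibration adds $2^{C\ell}$ periods. □

### 4.3 Regret

Let $\mu^*=\sup\varphi$. We adopt the usual tail condition for many-armed bandits, under which the fraction of users within $\Delta$ of $\mu^*$ is of order $\Delta^\beta$, for some $\beta>0$. Precisely, for all large $a$,

$$c\,\bar\Phi(a)^{1/\beta}\le\mu^*-\varphi(a)\le C\,\bar\Phi(a)^{1/\beta}.\tag{10}$$

The regret $\mathcal R_T$ is $kT\mu^*$ minus the expected total reward over $T$ periods.

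**Theorem 4.** *Assume (10), with $A$ positive definite and Bernoulli rewards. For large $T$, a blind policy given only $k$, $T$, $\kappa$, $\beta$ and the tuning constant achieves*

$$\boxed{\mathcal R_T\le k\,T^{\kappa\beta/(1+\kappa\beta)}\operatorname{polylog}(kT).}$$

*For fixed $k$, every blind policy, even one designed for the given network, has $\mathcal R_T\ge T^{\kappa\beta/(1+\kappa\beta)}/\operatorname{polylog}T$.*

*Proof.* For the upper bound, let $Q=T^{\beta/(1+\kappa\beta)}$, $N=(kQT)^2$ and $n=\lceil Q^\kappa(\ln N)^2\rceil$. Apply Theorem 3 and then follow the returned users. The regret is at most $kQ^\kappa\operatorname{polylog}N+CkTQ^{-1/\beta}+3kT/N$, as required.

For the lower bound, it suffices to treat $k=1$, since one stream can simulate $k$ streams in $kT$ periods. We may assume that the policy is never idle. Generate the reward of period $p$ as $1\{U_p\le\mu(x)\}$, with $U_p$ uniform on $[0,1]$. Call the period a *miss* if $\mu(x)<U_p\le\mu^*$. The expected number of misses is $\mathcal R_T$. We show that selecting users requires misses. Let $L=\lceil C\ln T\rceil$ and $s>0$.

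1) *Resampling one coordinate.* Fix $0\le t\le L$ and consider user $i$, the child created in period $i$. Let $\xi$ be her innovation and $Z=\langle e_t,\xi\rangle$. Let $W_i$ be the number of follows spent exactly $t$ generations below her. Let $B_i$ be the event that a miss occurs between 0 and $L$ generations below her.

Make a second run with the same randomness, except that $Z$ is replaced by an independent standard normal $Z'$. This run has the law of the first and is independent of $Z$. As long as their rewards agree, the two runs take the same decisions. A user $j$ generations below $i$ then has a quality in the first run that exceeds her quality in the second by

$$(Z-Z')\,\langle v,\Sigma A^{j+t}v\rangle/\sigma_t .$$

The coefficient of $Z-Z'$ lies in $[0,\theta^j]$, because $A$ is positive definite. All other users are unchanged. On $\{Z\ge s,\ Z'\le0\}$, the first disagreement, if any, is therefore a miss of the second run in the subtree of $i$.

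A first disagreement more than $L$ generations below $i$ requires $U_p\in(\varphi(f'),\varphi(f'+h)]$. Here $h=\theta^L|Z-Z'|$, $f'$ is the second-run quality of some user created after $i$, and $p$ is a later period. Given $h$ and the past at her creation, $f'$ is normal with standard deviation $\sigma_0$. Each pair of a user and a period thus contributes probability at most $\mathbb Eh/\sigma_0$, for a total of $CT^2\theta^L$.

Without a disagreement, both runs have the same $W_i$. It follows that

$$\tfrac12\,\mathbb E\big[W_i1\{Z\ge s\}\big]\le\bar\Phi(s)\big(\mathbb EW_i+T\Pr(B_i)\big)+CT^3\theta^L.$$

2) *Summation.* For each $t$ we have $\sum_iW_i\le T$. Also, $\sum_i\Pr(B_i)\le(L+1)\mathcal R_T$. Summing over $i$ and $t$, the expected number of follows spent on users with $Z_t\ge s$ for some $t\le L$ is at most

$$2(L+1)^2\,\bar\Phi(s)\,T(1+\mathcal R_T)+1.$$

Choose $s$ such that $e^{s^2/2}=16(L+1)^2(1+\mathcal R_T)$. This number is then at most $T/8+1$. Moreover $s\to\infty$ and $s\le C\sqrt{\ln T}$.

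3) *Conclusion.* With probability at least $1-1/T$, all innovations have norm at most $C\sqrt{\ln T}$. The terms $t>L$ of (7) then add up to at most $1/T$, so all remaining follows go to users with $f\le sS+1/T$. These follows number at least $T/2$ in expectation. By (10),

$$\mathcal R_T\ge cT\,\bar\Phi(sS+1/T)^{1/\beta}\ge\frac{T\,(1+\mathcal R_T)^{-1/(\kappa\beta)}}{\operatorname{polylog}T}.$$

Rearranging gives the claim. □

When new arms are independent, every policy has regret $\Omega(T^{\beta/(1+\beta)})$ (Berry et al. 1997; Wang, Audibert, and Munos 2008). Discovery through mentions thus replaces $\beta$ by the strictly smaller $\kappa\beta$. With uniformly distributed means and $A=\rho I$, the optimal exponent is $(1-\rho)/2$. It is below $1/2$ for every $\rho>0$, even when $\mu^*<1$ and the best users remain noisy.

## 5 Related Work

### 5.1 Data Capture

Focused crawling was introduced by Chakrabarti, van den Berg, and Dom (1999). The process studied here, in which the same $k$ streams supply both the rewards and the new candidates, is due to Gisselbrecht et al. (2015). Bandit methods for exploring hidden networks were also proposed by Bnaya et al. (2013) and by Madhawa and Murata (2018), and Valko (2026) discusses crawling bandits as a research direction. Kong et al. (2026) plan peer-referral recruitment from the covariates of the recruits. To our knowledge, no earlier guarantee compares a policy that sees only rewards with one that sees the latent positions.

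Several of our ingredients have a history. Judging an individual by its descendants is the progeny test of animal breeding (Lush 1935). Tests built from transitions and independent copies come from probabilistic bisimulation (Larsen and Skou 1991). Keeping representatives of every observed behaviour is the principle of MAP-Elites (Mouret and Clune 2015). What we add is that tests of size $O(\ln\ln N)$ control events of probability $1/N$, for every reward function.

### 5.2 Multi-armed Bandit

The closest theory concerns arms drawn independently from a reservoir (Berry et al. 1997; Wang, Audibert, and Munos 2008; Carpentier and Valko 2015; Gong and Sellke 2023). This is our case $A=0$. In models with arriving arms (Ghalme et al. 2020; Zheng, Xu, and Yang 2026), regret is measured against the best arm currently available, so slow discovery carries no cost. For partially observed control, Liu et al. (2022) obtain polynomial sample bounds when observations reveal the hidden state in a quantitative sense. Theorem 1 treats a narrower family of dynamics, but needs no such condition and loses only logarithmic factors.

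In evolutionary search, Borisovsky and Eremeev (2008) show that greedy selection is optimal for monotone mutations and exact fitness values. Fackeldey and Schütte (2026) handle noise by repeated evaluation, at a cost that grows as the inverse squared gap. Theorem 3 avoids that cost. The exponent $(1-\rho)/(1+\rho)$ is familiar from Gaussian tail dependence (Ledford and Tawn 1996). A sum of standard deviations similar to $S$ gives the algorithmic threshold of the continuous random energy model (Addario-Berry and Maillard 2020), where values are observed exactly.

## 6 Conclusion

In Gaussian latent-space networks, noisy rewards and ignorance of the network slow the discovery of good sources by only a polylogarithmic factor, for any reward function and any number of streams. When rewards increase with a hidden quality, the correlations of that quality along chains of mentions determine the optimal discovery time. Under positive homophily, they also determine the optimal regret exponent for a given reward tail.

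These results concern rates on a fixed network with an unlimited population. The constants, including the powers of the logarithms, depend on the network and are not explicit, and Algorithm 1 is not tuned for deployment. Natural next steps are to obtain bounds that are uniform in the dimension, and to treat non-Gaussian mentions, finite populations and users whose positions drift.
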